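\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Berrut Approximated Coded Computing:\\ A Short Proof of the Accuracy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berrut Approximated Coded Computing (BACC) evaluates a general function on $N+1$ worker nodes, any $s$ of which may straggle. Its main guarantee, due to Jahani-Nezhad and Maddah-Ali, is an explicit error bound of order $(s+1)^3/N$. The existing proof requires (1) a reduction to a worst-case straggler pattern, (2) a trigonometric case analysis, and (3) a convergence theorem of Floater and Hormann. In this paper, we prove the bound from first principles in less than a page, with a smaller constant. All straggler patterns are handled by one inequality, which follows from the concavity of the sine. The same inequality gives the stability guarantee of BACC. A separate short argument improves the error bound to order $(s+1)/N$, which is optimal for this decoder.
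\end{abstract}

\section{Introduction}

A distributed computation that needs an answer from every server is delayed whenever one of them is slow. Coded computing avoids this delay by assigning coded inputs to the servers, so that the master node can ignore the slow ones, called stragglers. In \cite{lcc}, \emph{Lagrange coded computing} is introduced for the exact evaluation of polynomials. In \cite{bacc}, \emph{Berrut Approximated Coded Computing} (BACC) is introduced for the approximate evaluation of general functions. Its decoder applies Berrut's rational interpolant \cite{berrut} to the Chebyshev points whose worker nodes have answered. The main theorem of that paper \cite[Theorem~9]{bacc} bounds the decoding error for every set of $s$ stragglers. A companion theorem bounds the Lebesgue constant, which measures numerical stability.

Both results rest on general theorems about Berrut's interpolant. In \cite{fh}, its error is bounded in terms of the largest gap between the interpolation points and a local mesh ratio. In \cite{bos11}, its Lebesgue constant is shown to grow logarithmically for equidistant points, and in \cite{bos13}, a logarithmic bound is proved for all \emph{well-spaced} points. In \cite{masc}, the error at equidistant points is described precisely. Later analyses of BACC also go through the theorem of \cite{fh}. This is the case in \cite{moradi}, for random stragglers, and in \cite{rbacc}, for Chebyshev points of the first kind. In \cite{bscc}, the rate $\mathcal{O}(s^3/N)$ of \cite{bacc} serves as the benchmark for a spline decoder. We are not aware of a simpler proof of the main theorem than that of \cite{bacc}, which has three parts:
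\begin{enumerate}
\item An analysis of the Lebesgue function is used to reduce the problem to consecutive stragglers.
\item For that pattern, the ratios of adjacent gaps are estimated by trigonometric computations, in three cases according to their position relative to the missing block.
\item These estimates are inserted into \cite[Theorem~3]{fh}, which has its own proof.
\end{enumerate}

In this paper, we give a self-contained proof in which the first part disappears, the second becomes one application of concavity, and the third becomes a few lines. The idea is to measure distances from the evaluation point, looking to one side only, instead of comparing the gaps of the mesh. Neither the straggler pattern nor the location of the evaluation point then matters.

Some ingredients are classical. The sign structure of the denominator goes back to \cite{berrut}, and it is written as two alternating sums in \cite{masc}. Keeping only the nearest terms of the denominator, and pairing the divided differences in the numerator, are ideas of \cite{fh}. We prove these steps in full. Our contribution is Lemma~\ref{lem}, which applies the standard dilation argument for a concave density to the surviving Chebyshev points, together with the optimal rate in Theorem~\ref{thm:sharp}.

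Section~\ref{sec:pre} recalls the setting. Section~\ref{sec:proof} contains the entire proof of the main theorem. Section~\ref{sec:more} states the stability guarantee and the optimal rate, whose proofs are in the supplementary materials.

\subsection{Notation}
We write $[n]=\{0,\dots,n\}$ and $[n_1:n_2]=\{n_1,\dots,n_2\}$. Functions may be scalar or matrix valued. The symbol $|\cdot|$ stands for the absolute value of a scalar, or for any fixed norm of a matrix, and $\norm{g}=\max_{z\in[-1,1]}|g(z)|$.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[Berrut's Rational Interpolant \cite{berrut}]
Given points $x_0>\dots>x_n$ in $[-1,1]$ and a function $g$, let $r(x_i)=g(x_i)$ for $i\in[n]$, and for all other $z$ let
\begin{align}\label{berrut}
r(z)=\frac{1}{D(z)}\sum_{i=0}^n\frac{(-1)^i}{z-x_i}\,g(x_i),
\qquad D(z)\triangleq\sum_{i=0}^n\frac{(-1)^i}{z-x_i}.
\end{align}
\end{definition}

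The next two definitions are not needed for the main theorem.

\begin{definition}[Lebesgue Constant \cite{bos13}]
The Lebesgue constant of \eqref{berrut} on $[-1,1]$ is
\begin{align*}
\Lambda_n=\sup_{z\in[-1,1]\setminus\{x_0,\dots,x_n\}}\ \frac{1}{|D(z)|}\sum_{i=0}^n\frac{1}{|z-x_i|}.
\end{align*}
\end{definition}

\begin{definition}[Well-Spaced Points \cite{bos13}]\label{def:ws}
A family of ordered sets $\{x_i\}_{i=0}^n$ is well-spaced with constants $C,R\ge1$ if each of its members satisfies
\begin{align*}
&\text{(i)}\quad\frac{x_{k+1}-x_k}{x_{k+1}-x_j}\le\frac{C}{k+1-j},&&0\le j\le k<n,\\
&\text{(ii)}\quad\frac{x_{k+1}-x_k}{x_j-x_k}\le\frac{C}{j-k},&&0\le k<j\le n,\\
&\text{(iii)}\quad\frac1R\le\frac{x_{k+1}-x_k}{x_k-x_{k-1}}\le R,&&0<k<n.
\end{align*}
\end{definition}

\subsection{An overview of Berrut Approximated Coded Computing}
The scheme of \cite{bacc} approximates $f(\mathbf{X}_0),\dots,f(\mathbf{X}_{K-1})$ in three steps.
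\begin{enumerate}
\item The master node builds a rational function $u$ with $u(\alpha_k)=\mathbf{X}_k$ at fixed points $\alpha_k\in[-1,1]$. Let $g(z)\triangleq f(u(z))$.
\item Worker $j\in[N]$ receives $u(z_j)$ and computes $g(z_j)$, where $z_j=\cos\frac{j\pi}{N}$. We call $z_0,\dots,z_N$ the \emph{grid points}.
\item All but $s$ workers answer. Their grid points, which we call the \emph{survivors}, are $x_0>\dots>x_n$, where $n=N-s$. The master node forms \eqref{berrut} and outputs $r(\alpha_k)$ as its estimate of $f(\mathbf{X}_k)=g(\alpha_k)$.
\end{enumerate}
Throughout, $0\le s<N$ and the set of stragglers is arbitrary. For $g$ with a continuous second derivative on $[-1,1]$, put
\begin{align*}
h\triangleq2\sin\frac{(s+1)\pi}{2N},\qquad
M\triangleq\begin{cases}\norm{g''},&\text{if $N-s$ is odd},\\ \norm{g''}+\norm{g'},&\text{if $N-s$ is even}.\end{cases}
\end{align*}
In this notation, the main theorem of \cite{bacc} states that, for $s<N-2$,
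\begin{align}\label{original}
\norm{r-g}\le(1+R)\,hM,\qquad R=\frac{(s+1)(s+3)\pi^2}{4}.
\end{align}

\section{The Proposed Proof}\label{sec:proof}

\begin{lemma}\label{lem}
Let $z\in[-1,1]$, and let $d_1<\dots<d_m$, $m\ge1$, be the distances from $z$ to all the survivors lying strictly on one side of $z$. Then $d_1\le h$, and
\begin{align}\label{key}
1-\frac{d_1}{d_k}\ge\Big(\frac{k-1}{k+s}\Big)^2,\qquad k\in[1:m].
\end{align}
\end{lemma}

\begin{proof}
Write $z=\cos\theta$, and write the survivor at distance $d_k$ as $\cos\theta_k$, with all angles in $[0,\pi]$. Every grid angle strictly between $\theta$ and $\theta_1$ belongs to a straggler, so $|\theta-\theta_1|\le(s+1)\pi/N$. Hence $d_1\le2\sin(|\theta-\theta_1|/2)\le h$. Since also $|\theta_1-\theta_k|\ge(k-1)\pi/N$, we have
\begin{align*}
\theta_1=\mu\theta+(1-\mu)\theta_k\qquad\text{with}\qquad\frac{k-1}{k+s}\le\mu<1.
\end{align*}
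Let $I$ be the interval between $\theta$ and $\theta_k$. The sine is concave and nonnegative on $[0,\pi]$, so
\[
d_k-d_1=\mu\int_I\sin\big(\mu t+(1-\mu)\theta_k\big)\,dt\ \ge\ \mu^2\int_I\sin t\,dt=\mu^2d_k.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
If $g$ has a continuous second derivative on $[-1,1]$, then for every set of $s<N$ stragglers,
\begin{align*}
\norm{r-g}\le(s+2)^2\,hM.
\end{align*}
In particular \eqref{original} holds, because $(s+2)^2=1+(s+1)(s+3)\le1+R$.
\end{theorem}

\begin{proof}
The error vanishes at the survivors, so fix any other $z\in[-1,1]$.

\textbf{Step 1 (denominator).} To each side of $z$, attach the alternating sum
\begin{align*}
A=\frac1{d_1}-\frac1{d_2}+\frac1{d_3}-\cdots,
\end{align*}
with $A=0$ if that side has no survivor. If $p$ survivors exceed $z$, then the $k$th survivor on either side contributes $(-1)^{p+k-1}/d_k$ to $D(z)$. The terms of $A$ decrease in size, so $A\ge0$ and
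\begin{align}\label{split}
|D(z)|=A_{\text{left}}+A_{\text{right}}.
\end{align}
On a nonempty side, either $A=1/d_1$ or $A\ge1/d_1-1/d_2$. Thus Lemma~\ref{lem}, with $k=2$ in the latter case, gives
\begin{align}\label{side}
A\ge\frac{1}{(s+2)^2d_1}\ge\frac1{(s+2)^2h}.
\end{align}
At least one side is nonempty, so $1/|D(z)|\le(s+2)^2h$.

\textbf{Step 2 (numerator).} Let $q(t)\triangleq\int_0^1g'(z+\tau(t-z))\,d\tau$, which equals $\frac{g(z)-g(t)}{z-t}$ for $t\ne z$. By \eqref{berrut},
\begin{align}\label{identity}
D(z)\big(g(z)-r(z)\big)=q(x_0)-q(x_1)+q(x_2)-\dots+(-1)^nq(x_n).
\end{align}
The integral shows that $|q(t)|\le\norm{g'}$ and $|q(t)-q(t')|\le\frac12\norm{g''}\,|t-t'|$. Group the terms of \eqref{identity} in consecutive pairs. The intervals $[x_1,x_0],[x_3,x_2],\dots$ have total length $L\le2$, so the pairs contribute at most $\frac12L\norm{g''}\le\norm{g''}$. The term $q(x_n)$ is left over exactly when $n$ is even. Therefore
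\begin{align}\label{num}
|D(z)|\,|g(z)-r(z)|\le M,
\end{align}
and Step 1 completes the proof.
\end{proof}

\begin{remark}
The proof covers all of $[-1,1]$, even if worker $0$ or worker $N$ straggles. The decoder may then have to extrapolate, whereas the theorem of \cite{fh} is stated for the interval between the extreme interpolation points.
\end{remark}

\section{Further Analytical Guarantees}\label{sec:more}

Lemma~\ref{lem} also yields the companion theorem of \cite{bacc}, without using the bound of \cite{bos13}.

\begin{theorem}\label{thm:leb}
For fixed $s$, the sets of survivors form a well-spaced family with constants $2(s+1)$ and $(s+1)(s+3)$ in the roles of $C$ and $R$. Moreover,
\begin{align}\label{leb}
\Lambda_n\le(s+2)^2\Big(1+2(s+1)\ln\frac{N+1}{s+1}\Big).
\end{align}
In particular, as stated in \cite{bacc} for $s<N-2$, the family is well-spaced with $C=\frac{\pi^2(s+1)}{2}$ and with $R$ as in \eqref{original}, and
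\begin{align*}
\Lambda_n\le(R+1)\big(1+\pi^2(s+1)\ln(N-s)\big).
\end{align*}
\end{theorem}

\begin{proof}
We use \eqref{key} for all $k$ and sum a harmonic series. The details are in Section~\ref{sup:leb} of the supplementary materials.
\end{proof}

Step 1 keeps only two terms of the alternating sum. If all of them are kept, the factor $(s+2)^2$ can be replaced by a constant.

\begin{theorem}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align*}
\norm{r-g}\le4hM\le\frac{4\pi(s+1)}{N}\,M.
\end{align*}
Conversely, for all $N\ge3$ and $0\le s<N$, there are a set of $s$ stragglers and a polynomial $g$ such that $\norm{r-g}\ge hM/32>0$.
\end{theorem}

\begin{proof}
The upper bound comes from the convexity of $1/|z-\cos t|$ in $t$ on each side of its pole. The lower bound comes from a central block of stragglers. Both are proved in Section~\ref{sup:sharp} of the supplementary materials.
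\end{proof}

\begin{remark}
By Theorem~\ref{thm:sharp}, the worst-case error for a fixed $g$ tends to zero whenever $s=o(N)$. The bound \eqref{original} gives this only for $s=o(N^{1/3})$.
\end{remark}

\section{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Proof of Theorem~\ref{thm:leb}}\label{sup:leb}

\begin{proof}
Since $1-\nu^2\le2(1-\nu)$ for every real $\nu$, inequality \eqref{key} gives
\begin{align}\label{harm}
\frac{d_1}{d_k}\le\frac{2(s+1)}{k+s}\le\frac{2(s+1)}{k}.
\end{align}
Conditions (i) and (ii) of Definition~\ref{def:ws} are \eqref{harm} applied to the right of $z=x_{k+1}$ and to the left of $z=x_k$, respectively. For the second nearest survivor, \eqref{key} reads $d_1/(d_2-d_1)\le(s+1)(s+3)$. Applying this to the right of $x_{k+1}$ and to the left of $x_{k-1}$ gives (iii).

Now let $z$ be a point that is not a survivor. On each nonempty side we have $m\le n+1$, so \eqref{side} and \eqref{harm} give
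\begin{align*}
\sum_{k=1}^m\frac1{d_k}\le(s+2)^2A\sum_{k=1}^m\frac{d_1}{d_k}
\le(s+2)^2A\Big(1+2(s+1)\sum_{k=2}^{n+1}\frac1{k+s}\Big).
\end{align*}
The last sum is at most $\ln\frac{N+1}{s+1}$. Adding the two sides and using \eqref{split} proves \eqref{leb}. The statement of \cite{bacc} follows from $\pi^2>4$ and from $\frac{N+1}{s+1}\le n+1\le n^2$ for $n\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sup:sharp}

\begin{proof}
Let $z\in[-1,1]$ be a point that is not a survivor, and put $e\triangleq|g(z)-r(z)|$. We show that
\begin{align}\label{two}
\frac1h\le2|D(z)|+1\qquad\text{and}\qquad e\le2M.
\end{align}
Together with \eqref{num}, these give $e/h\le2|D(z)|\,e+e\le4M$, which is the upper bound.

\textbf{First inequality in \eqref{two}:} We adapt the classical estimate of an alternating series with convex terms by half of its first term. The grid and \eqref{split} are symmetric under reflection, so we may assume $z=\cos\theta\ge0$, with $\theta\in[0,\pi/2]$. On $(\theta,\pi]$, the function $\phi(t)=1/(z-\cos t)$ is decreasing. It is also convex, because
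\begin{align*}
\phi''(t)=\frac{1-z\cos t+\sin^2t}{(z-\cos t)^3}\ge0.
\end{align*}
Let $a_1>\dots>a_J$ be the values of $\phi$ at all the grid angles in $(\theta,\pi]$, and put $a_i=a_J$ for $i>J$. The differences $\Delta_i=a_i-a_{i+1}$ are then nonnegative and nonincreasing, and they vanish for $i\ge J$. We have $a_J=1/(1+z)\le1$. Also $a_{s+1}\ge1/h$, since $a_{s+1}$ is the value of $\phi$ at an angle within $(s+1)\pi/N$ of $\theta$.

Let $i_1<\dots<i_m$ be the indices in $[1:J]$ that belong to survivors, where $m=0$ is allowed. Then $i_k\le k+s$, and $\Delta_{k+s}=0$ for $k>m$ because $J\le m+s$. Group $A_{\text{left}}=a_{i_1}-a_{i_2}+\cdots$ in consecutive pairs. The pair, or final single term, that starts with $a_{i_k}$ is at least $\Delta_{i_k}\ge\Delta_{k+s}$. Hence
\begin{align*}
|D(z)|\ge A_{\text{left}}\ge\sum_{k\ge1,\ k\text{ odd}}\Delta_{k+s}
\ge\frac12\sum_{k\ge1}\Delta_{k+s}=\frac{a_{s+1}-a_J}{2}\ge\frac12\Big(\frac1h-1\Big).
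\end{align*}

\textbf{Second inequality in \eqref{two}:} All the distances $d_k$ are at most $2$. If one side of $z$ has an odd number $m$ of survivors, then $|D(z)|\ge1/d_m\ge1/2$, and \eqref{num} gives $e\le2M$. Otherwise $n$ is odd, and the two alternating sums split into the same pairs of survivors as in Step 2. Each pair contributes $1/d_k-1/d_{k+1}\ge(d_{k+1}-d_k)/4$, so $|D(z)|\ge L/4$. Step 2 gives $|D(z)|\,e\le\frac12L\norm{g''}$, and again $e\le2M$.

\textbf{Lower bound:} Let $j=2\lfloor n/4\rfloor$, so that $j$ is even, $j<n$, and $|2j+1-n|\le2$. Let the stragglers be the workers $j+1,\dots,j+s$. Then $x_0=1$, $x_n=-1$, and
\begin{align*}
x_j-x_{j+1}=z_j-z_{j+s+1}=h\cos\frac{(2j+1-n)\pi}{2N}\ge h\cos\frac\pi N\ge\frac h2.
\end{align*}
Take $z$ to be the midpoint of this gap. On both sides $A\le1/d_1\le4/h$, so $|D(z)|\le8/h$.

If $n$ is even, take $g(t)=t$. Then $M=1$ and the right side of \eqref{identity} equals $1$, so $e\ge hM/8$.

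If $n$ is odd, take $g(t)=t^2$. Then $M=2$ and the right side of \eqref{identity} equals $L$. For odd $i<n$, the survivors $x_i$ and $x_{i+1}$ are adjacent grid points. By Theorem~\ref{thm:leb} with $s=0$, adjacent gaps of the full grid differ by a factor of at most $3$, so $x_i-x_{i+1}\le3(x_{i-1}-x_i)$. Summing over these $i$ gives $2-L\le3L$. Thus $L\ge1/2$ and $e\ge h/16=hM/32$.
\end{proof}

\end{document}
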